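\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,boxed]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\OPT}{\mathit{OPT}}

\title{Maximizing Non-monotone Submodular Functions over a Packing Polytope: One Greedy Run Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We give a short proof of the main theorem of Fadaei, Fazli and Safari~\cite{FFS11}, a $0.13$-approximation for maximizing a non-negative smooth submodular function over a solvable down-monotone polytope. Their algorithm returns the best of five points. We show that the first of them, produced by the ordinary continuous greedy process, is already a $1/6$-approximation. The proof compares a single point of the trajectory with the optimum and solves no differential equation.

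The same argument also works in finitely many steps with no discretization error. In dimension $n$, it gives the factor $1/6$ using $n$ gradient evaluations and $2n$ linear optimizations.

\section{Introduction}
Submodularity expresses diminishing returns. For a function on the unit cube, this means that the gradient decreases as we move up. We write $\preceq$ for the coordinatewise order and $\vee$ for the coordinatewise maximum.

\begin{definition}
A continuously differentiable function $F\colon[0,1]^n\to\mathbb{R}_+$ is smooth submodular if $\nabla F(a)\succeq\nabla F(b)$ whenever $a\preceq b$.
\end{definition}
This includes the multilinear extension of every non-negative submodular set function~\cite{CCPV11}. We assume neither that $F$ is monotone nor that $F(\mathbf{0})=0$.

\begin{definition}
A non-empty polytope $P\subseteq[0,1]^n$ is a packing polytope if $\mathbf{0}\preceq a\preceq b$ and $b\in P$ imply $a\in P$. It is solvable if linear optimization over $P$ takes polynomial time.
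\end{definition}
The task is to find a point of $P$ whose value approximates $\OPT=\max_{x\in P}F(x)$. As in~\cite{FFS11}, an algorithm may evaluate $F$ and $\nabla F$.

\paragraph{Background}
The continuous greedy process was introduced for monotone functions by Vondr\'ak~\cite{V08} and Calinescu et al.~\cite{CCPV11}. Fadaei et al.~\cite[Theorem 3]{FFS11} used it to obtain the factor $\frac{2e-2}{13e-9}\approx0.13$ without monotonicity. They combine two runs of the process, a search along each trajectory, and an extension of the $0.4$-approximation of Feige et al.~\cite{FMV07}. Independently, Chekuri et al.~\cite{CVZ11} obtained constant factors by fractional local search.

The simplest earlier proof that we know is that of the measured continuous greedy algorithm of Feldman et al.~\cite{FNS11}, which has factor $1/e$; see \cite{CJV15,BLKB17} for smooth submodular functions. That proof has four parts. It damps the process and bounds the growth of the coordinates. It compares the current point with the optimum at every time. It solves the resulting differential inequality or recurrence. Finally, it bounds the second-order error of taking finite steps.

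\subsection{Our Results}
Of these four parts we keep only the comparison with the optimum, and we use it once. Theorem~\ref{thm-main} proves the theorem of~\cite{FFS11} for their own algorithm, with a better constant and no additive loss. Theorem~\ref{thm-finite} obtains the same constant in polynomial time. Both proofs use only elementary calculus. Table~\ref{tab} compares them with earlier proofs, two of which reach higher factors with more work.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|c|l|l|}
\hline
\textbf{Method} & \textbf{Factor} & \textbf{Analysis} & \textbf{Finite version needs}\\
\hline\hline
Combined \cite{FFS11} & $0.13$ & Five points, and \cite{FMV07} & Error estimate\\
\hline
Local search \cite{CVZ11,BLKB17} & $1/4$ & Two local optima & Convergence bound\\
\hline
Measured greedy \cite{FNS11,BLKB17} & $1/e$ & Differential inequality & Error estimate\\
\hline
This paper & $1/6$ & One point & A shifted gradient\\
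\hline
\end{tabular}
\caption{Proofs of a constant factor for packing polytopes.}
\label{tab}
\end{table}

The ingredients have earlier sources. Lemma~\ref{lem-half} combines the usual greedy comparison~\cite{CCPV11} with the case $\|z\|_\infty\le\frac12$ of the bound $F(x\vee z)\ge(1-\|z\|_\infty)F(x)$ from \cite{FNS11} and \cite[Lemma 7]{CJV15}; we prove it in full. Keeping the coordinates away from $1$ was used for local search in \cite{V09,CVZ11}. Bounding every greedy gain by the last one is a classical argument for set functions; see, e.g., \cite{GRST10}. The idea of evaluating the gradient at an upper bound on the next point is taken from Ene et al.~\cite{ENV19}, who use it with multiplicative updates for matroids and explicit packing constraints. Our contribution is to notice that these ideas suffice for the undamped process, and that one fixed additive shift makes the discrete argument exact for every packing polytope.

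\subsection{Preliminaries}
We need two immediate consequences of the definitions.

\paragraph{Increments}
Let $a\preceq b$ be points of the cube. By the mean value theorem, $F(b)-F(a)=(b-a)\cdot\nabla F(c)$ for some $c$ with $a\preceq c\preceq b$. Hence
\begin{equation}\label{eq-inc}
(b-a)\cdot\nabla F(b)\;\le\;F(b)-F(a)\;\le\;(b-a)\cdot\nabla F(a).
\end{equation}

\paragraph{Greedy Rate}
Let $m(a)=\max_{v\in P}v\cdot\nabla F(a)$. Since $P$ consists of non-negative vectors and contains $\mathbf{0}$,
\begin{equation}\label{eq-rate}
m(a)\ge m(b)\ge0\qquad\text{whenever } a\preceq b.
\end{equation}

\subsection{Recent Developments}
Much better factors are now known, through considerably longer proofs. Buchbinder and Feldman~\cite{BF24} obtain $0.401$, and Aggarwal and Du~\cite{AD26} obtain $2\sqrt3-3-\epsilon$. A preprint of Chen et al.~\cite{CGLSZ} characterizes the optimal factor. Like Theorem~\ref{thm-finite}, the last two results require no bound on the derivatives of $F$.

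\section{Packing Polytope Constraint}
We first bound the optimum from any point whose coordinates are at most $\frac12$. We then apply the bound to the continuous process and to its finite version.

\begin{lemma}\label{lem-half}
If $z\in[0,\frac12]^n$, then $\OPT\le2F(z)+2m(z)$.
\end{lemma}
\begin{proof}
Let $x\in P$ be optimal and let $w=x\vee z$. Since $\mathbf{0}\preceq w-z\preceq x$, we have $w-z\in P$, and \eqref{eq-inc} gives
\[
F(w)\le F(z)+m(z).
\]
Now let $d=w-x\succeq\mathbf{0}$. The point $w+d$ lies in the cube, because its $i$th coordinate is $x_i$ if $x_i\ge z_i$, and $2z_i-x_i\le1$ otherwise. Applying \eqref{eq-inc} on both sides of $w$, and then $F\ge0$, we get
\[
F(w)-F(x)\;\ge\;d\cdot\nabla F(w)\;\ge\;F(w+d)-F(w)\;\ge\;-F(w).
\]
Thus $\OPT=F(x)\le2F(w)\le2F(z)+2m(z)$.
\end{proof}

\subsection{The Continuous Greedy Process}
A run of the process is a trajectory
\[
y(t)=\int_0^tv(\tau)\,d\tau\quad(0\le t\le1),\qquad\text{where}\quad v(t)\in\arg\max_{v\in P}\,v\cdot\nabla F(y(t)).
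\]
Its endpoint $y(1)$ is an average of points of $P$, so it lies in $P$. Algorithm 2 of~\cite{FFS11} begins with such a run, computes four more feasible points, and returns the best of the five.

\begin{theorem}\label{thm-main}
For every smooth submodular function $F$ and every packing polytope $P$, every run of the process satisfies $F(y(1))\ge\OPT/6$. In particular, Algorithm 2 of~\cite{FFS11} has approximation factor at least $\frac16>\frac{2e-2}{13e-9}$.
\end{theorem}
\begin{proof}
Let $z=y(\frac12)$, which lies in $[0,\frac12]^n$. By the chain rule, $\frac{d}{dt}F(y(t))=m(y(t))\ge0$ for almost every $t$, so $F(y(1))\ge F(z)$. For $t\le\frac12$ we have $y(t)\preceq z$, so \eqref{eq-rate} gives
\[
F(z)=F(\mathbf{0})+\int_0^{1/2}m(y(t))\,dt\;\ge\;\tfrac12m(z).
\]
By Lemma~\ref{lem-half}, $\OPT\le2F(z)+2m(z)\le6F(z)\le6F(y(1))$.
\end{proof}

\subsection{The Finite Algorithm}
The next algorithm does not rely on the existence of a continuous trajectory. An ordinary greedy step may gain less than the gradient predicts, since the gradient decreases during the step. We therefore evaluate the gradient at a point that lies above every possible outcome of the step.

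\medskip
\begin{algorithm}[H]
\KwIn{A solvable packing polytope $P\subseteq[0,1]^n$, and oracles for $F$ and $\nabla F$}

1. Set $u_i\leftarrow\max_{v\in P}v_i$ for $1\le i\le n$. Set $\delta\leftarrow\frac1{2n}$ and $y_0\leftarrow\mathbf{0}$.

2. For $k=1,\ldots,n$:

\qquad $z_k\leftarrow y_{k-1}+\delta u$,

\qquad $v_k\leftarrow$ a maximizer of $v\cdot\nabla F(z_k)$ over $v\in P$,

\qquad $y_k\leftarrow y_{k-1}+\delta v_k$.

3. Return the better of $y_n$ and $z_n$.

\caption{Greedy with a shifted gradient}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm-finite}
Algorithm~\ref{alg} returns a point of $P$ of value at least $\OPT/6$. It uses $2n$ linear optimizations over $P$, $n$ gradients, and two values of $F$.
\end{theorem}
\begin{proof}
Let $\mathbf{1}_i$ be the $i$th unit vector. Each $u_i\mathbf{1}_i$ lies in $P$, and so does their average $u/n$. As $\delta u=\frac12(u/n)$, every $y_k$ and $z_k$ is a non-negative combination of points of $P$ with total weight at most $1$. Since $\mathbf{0}\in P$, they all lie in $P$.

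From $\mathbf{0}\preceq v_k\preceq u$ we get $y_{k-1}\preceq y_k\preceq z_k\preceq z_n\preceq u/2$. Hence, by \eqref{eq-inc} and \eqref{eq-rate},
\[
F(y_k)-F(y_{k-1})\;\ge\;\delta v_k\cdot\nabla F(y_k)\;\ge\;\delta v_k\cdot\nabla F(z_k)\;=\;\delta m(z_k)\;\ge\;\delta m(z_n).
\]
Summing over $k$ gives $F(y_n)\ge\frac12m(z_n)$. Lemma~\ref{lem-half}, applied to $z_n$, now yields
\[
\OPT\le2F(z_n)+4F(y_n)\le6\max\{F(y_n),F(z_n)\}.\qedhere
\]
\end{proof}

\subsection{Sampling the Multilinear Extension}
This subsection is not needed for either theorem. It shows how to run Algorithm~\ref{alg} by standard importance sampling when we can only query a non-negative submodular set function $f$, and $F$ is its multilinear extension
\[
F(w)=\sum_{S}f(S)\prod_{i\in S}w_i\prod_{i\notin S}(1-w_i).
\]

\begin{claim}\label{claim-sample}
If $\mathbf{0}\preceq w\preceq u$, one query to $f$ gives an unbiased estimate of $F(w)$ that lies between $0$ and $e\,n(n+1)\OPT$.
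\end{claim}
\begin{proof}
Put each $i$ in $R$ independently with probability $p_i=\max\{w_i,\frac1{n+1}\}$, and let
\[
L=\prod_{i\in R}\frac{w_i}{p_i}\prod_{i\notin R}\frac{1-w_i}{1-p_i}.
\]
Then $\mathbf{E}[Lf(R)]=F(w)$. The second product is at most $(1+\frac1n)^n\le e$, and $w_i/p_i\le\min\{1,(n+1)u_i\}$. So $L\le e$, and $L\le e(n+1)u_i$ for each $i\in R$. If $R$ is empty, the bound follows from $f(\emptyset)\le\OPT$. Otherwise it follows from subadditivity, $f(R)\le\sum_{i\in R}f(\{i\})$, together with $u_if(\{i\})\le F(u_i\mathbf{1}_i)\le\OPT$.
\end{proof}

Coordinates with $u_i=0$ play no role. For the others, multilinearity shows that $u_i\frac{\partial F}{\partial x_i}(z_k)$ is the difference of the values of $F$ obtained by setting coordinate $i$ of $z_k$ to $u_i$ and to $0$. The algorithm therefore needs at most $2n^2+2$ values, all covered by Claim~\ref{claim-sample}. Average $O(n^4\epsilon^{-2}\log(2n/\rho))$ fresh samples for each. By Hoeffding's inequality and a union bound, with probability at least $1-\rho$ every error is at most $\epsilon\OPT$.

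In that event, $v\cdot\nabla F(z_k)$ is estimated within $2n\epsilon\OPT$ for every $v\in P$, so $v_k\cdot\nabla F(z_k)\ge m(z_k)-4n\epsilon\OPT$. The proof of Theorem~\ref{thm-finite} then gives
\[
(1-8n\epsilon)\OPT\le2F(z_n)+4F(y_n),
\]
and the final comparison loses at most $2\epsilon\OPT$. The output is feasible and has value at least $(\frac16-4n\epsilon)\OPT$. For $\epsilon=\frac1{200n}$ this is at least $0.14\,\OPT$, with polynomially many queries to $f$.

\begin{thebibliography}{99}

\bibitem{AD26}
V. Aggarwal and D. Du.
A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization.
arXiv:2610.21072.

\bibitem{BLKB17}
A. Bian, K. Y. Levy, A. Krause, and J. M. Buhmann.
Continuous DR-submodular maximization: structure and algorithms.
In \emph{NIPS}, 2017. arXiv:1711.02515.

\bibitem{BF24}
N. Buchbinder and M. Feldman.
Constrained submodular maximization via new bounds for DR-submodular functions.
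In \emph{STOC}, 2024. arXiv:2311.01129.

\bibitem{CCPV11}
G. Calinescu, C. Chekuri, M. P\'al, and J. Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
\emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem{CJV15}
C. Chekuri, T. S. Jayram, and J. Vondr\'ak.
On multiplicative weight updates for concave and submodular function maximization.
In \emph{ITCS}, 2015.

\bibitem{CVZ11}
C. Chekuri, J. Vondr\'ak, and R. Zenklusen.
Submodular function maximization via the multilinear relaxation and contention resolution schemes.
In \emph{STOC}, 2011. arXiv:1105.4593.

\bibitem{CGLSZ}
S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang.
The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints.
arXiv:2612.50790.

\bibitem{ENV19}
A. Ene, H. L. Nguyen, and A. Vladu.
Submodular maximization with matroid and packing constraints in parallel.
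In \emph{STOC}, 2019. arXiv:1808.09987.

\bibitem{FFS11}
S. Fadaei, M. Fazli, and M. Safari.
Maximizing non-monotone submodular set functions subject to different constraints: combined algorithms.
arXiv preprint, January 2011.

\bibitem{FMV07}
U. Feige, V. S. Mirrokni, and J. Vondr\'ak.
Maximizing non-monotone submodular functions.
In \emph{FOCS}, 2007.

\bibitem{FNS11}
M. Feldman, J. Naor, and R. Schwartz.
A unified continuous greedy algorithm for submodular maximization.
In \emph{FOCS}, 2011.

\bibitem{GRST10}
A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar.
Constrained non-monotone submodular maximization: offline and secretary algorithms.
In \emph{WINE}, 2010.

\bibitem{V08}
J. Vondr\'ak.
Optimal approximation for the submodular welfare problem in the value oracle model.
In \emph{STOC}, 2008.

\bibitem{V09}
J. Vondr\'ak.
Symmetry and approximability of submodular maximization problems.
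In \emph{FOCS}, 2009.

\end{thebibliography}

\end{document}
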